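\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\KSD}{KSD}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\vol}{vol}

\title{A Logarithmic Barrier for the Fixed Points of\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Stein variational gradient descent (SVGD) is only logarithmically accurate once its $n$ particles have stopped moving.
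For the Gaussian kernel and any sub-Gaussian target on $\R^d$ with a Lipschitz score, every fixed point has $1$-Wasserstein error at least of order $1/\log n$.
For distantly dissipative targets, every stable fixed point has error $O(1/\sqrt{\log n})$, and in one dimension its $n$ particles occupy only $\Theta(\log n)$ distinct locations.
Neither the median heuristic nor the inverse multiquadric kernel restores a polynomial rate.
Converged SVGD with the Gaussian kernel therefore needs exponentially many particles where independent sampling needs polynomially many, even when its kernel Stein discrepancy decays at the Monte Carlo rate.
\end{abstract}

\section{Introduction}

Stein variational gradient descent (SVGD) \cite{liu2016} represents a target distribution $P$ on $\R^d$ by $n$ equally weighted particles.
Each round of Algorithm~\ref{alg} pulls the particles toward regions of high density and pushes them away from one another.
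The repulsion is meant to keep them spread out, so that the configuration in which the two forces balance can replace a sample from $P$.
We ask how good that configuration is.

\begin{algorithm}[ht]
\caption{SVGD with $n$ particles \cite{liu2016}}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} score $s=\nabla\log p$ of $P$, kernel $k$, step sizes $\epsilon_\ell\ge0$, particles $x_1,\dots,x_n$
\FOR{$\ell=0,1,2,\dots$}
\STATE Set $\mu_\ell=\frac1n\sum_{i}\delta_{x_i}$.
\STATE For all $i$ simultaneously, $x_i\leftarrow x_i+\epsilon_\ell\int \big(k(y,x_i)s(y)+\nabla_yk(y,x_i)\big)\,d\mu_\ell(y)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Early convergence results for SVGD treated its infinite-particle limit \cite{liu2017,korba2020,salim2022}.
Shi and Mackey \cite{shi2023} gave the first rate for finitely many particles, a kernel Stein discrepancy (KSD) of order $1/\sqrt{\log\log n}$ for sub-Gaussian targets with Lipschitz scores.
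Their argument goes through a Wasserstein bound that deteriorates as the algorithm runs, so they stop early.
They asked for a non-trivial lower bound for SVGD and for a description of the targets on which it does worst.
Banerjee et al.~\cite{banerjee2025} then improved the time-averaged KSD rate to the Monte Carlo order $n^{-1/2}$ and deduced polynomial Wasserstein rates for kernels with a Mat\'ern component.
Liu et al.~\cite{liu2026} obtained the same KSD rate under weaker assumptions, and Balasubramanian et al.~\cite{bala2026} compared the particle system with its limit over unbounded horizons.
Stationary configurations have been studied through the functions that they integrate exactly \cite{liu2018,chen2025} and through their kernel discrepancies \cite{xu2022}.
This body of work suggests that, in fixed dimension, SVGD is at least competitive with independent sampling.
Its best known failure, variance collapse \cite{zhuo2018,ba2022}, occurs when the dimension is large relative to $n$.

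In this work, we show that for the two standard kernels the fixed points of SVGD are far less accurate than independent samples, in every fixed dimension.
For the Gaussian kernel, Theorem~\ref{thm:lower} gives a Wasserstein error of at least $c/\log n$ at \emph{every} fixed point and for \emph{every} target in the class of \cite{shi2023}, including the standard normal.
A similar bound holds for test functions of any fixed smoothness.
Theorem~\ref{thm:imq} rules out polynomial rates for the inverse multiquadric (IMQ) kernel.
Theorem~\ref{thm:upper} gives an upper bound of $C/\sqrt{\log n}$ at stable fixed points, and Theorem~\ref{thm:atoms} shows that on the line these consist of $\Theta(\log n)$ clusters of coincident particles.
Finally, Theorem~\ref{thm:dynamics} exhibits a setting in which SVGD provably degrades an exact sample to logarithmic accuracy.

The mechanism is as follows.
Particles of mass $1/n$ cannot represent the part of $P$ where the density is far below $1/n$.
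For a light-tailed target this region begins at distance $O(\sqrt{\log n})$, and the mismatch there keeps the SVGD update direction from being uniformly tiny.
Being analytic, that direction then behaves like a nonzero polynomial of degree $O(\log n)$, and at a fixed point all $n$ particles must lie in its zero set.

Analyticity has been used in related ways before.
Fellner and Raoul \cite{fellner2010} showed that compactly supported steady states of one-dimensional aggregation equations with analytic potentials are finite sums of point masses.
Polyanskiy and Wu \cite{polyanskiy2020} counted complex zeros to prove that the nonparametric maximum likelihood estimate of a Gaussian mixture has $O(\log n)$ atoms; see also \cite{dytso2020}.
Our Theorem~\ref{thm:atoms}(a) uses their method.
The principle that the growth of an analytic function limits the size of its zero set in higher dimensions is familiar from nodal geometry \cite{donnelly1988}.
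Our main new step is Lemma~\ref{lem:growth}, which proves the required growth bound for the SVGD direction with no control on the particles beyond the presence of one in the unit ball.

\section{Notation and Assumptions}

We fix the dimension $d$ and take $n\ge3$.
We write $|\cdot|$ for the Euclidean norm on $\R^d$ or $\CC^d$, $B_r$ for the closed ball of radius $r$ about the origin of $\R^d$, and $Z$ for a standard normal vector.
For holomorphic $f$ we set $M_f(r)=\max\{|f(z)|:z\in\CC^d,\ |z|\le r\}$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
They depend only on $d$ and $P$ unless a statement says otherwise.

We measure error by the $1$-Wasserstein distance $W_1$ and by
\[
\cD_j(\mu,P)=\sup|\E_\mu f-\E_Pf|,
\]
where the supremum is over smooth $f$ supported in $B_1$ whose partial derivatives of order at most $j$ are bounded by $1$.
Note that $\cD_1\le\sqrt d\,W_1$.
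For $n$ independent draws from a sub-Gaussian target, the expected $W_1$ error is $O(n^{-1/\max(2,d)}\log n)$ \cite{lei2020}, and the expected $\cD_j$ error is $O(n^{-1/2})$ when $j>d/2$.

Our two kernels are
\[
\text{Gaussian: }k(x,y)=e^{-|x-y|^2/(2h^2)},\qquad
\text{IMQ: }k(x,y)=(a^2+|x-y|^2)^{-\beta},
\]
with $h,a>0$ and $\beta\in(0,1)$.
The reproducing kernel Hilbert space of $k$ is $\cH$.

\begin{assumption}[Lipschitz score]\label{a:lip}
$P$ has a positive differentiable density $p$, and $s=\nabla\log p$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Sub-Gaussian tails]\label{a:subg}
$\E_Pe^{\lambda|X|^2}<\infty$ for some $\lambda>0$.
\end{assumption}

\begin{assumption}[Distant dissipativity]\label{a:diss}
The score is continuously differentiable, and there are $m,b>0$ with $\langle s(x)-s(y),x-y\rangle\le-m|x-y|^2+b$ for all $x,y$.
\end{assumption}

Every target considered in \cite{shi2023} satisfies Assumptions~\ref{a:lip} and~\ref{a:subg}.
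Assumption~\ref{a:diss} is the usual condition for KSD to control weak convergence \cite{gorham2017}.
It covers smooth strongly log-concave targets and finite Gaussian mixtures with a common covariance.
Taking $y=0$ and adjusting $m$ and $b$, we may assume under it that
\begin{equation}\label{eq:diss}
\langle s(x),x\rangle\le-m|x|^2+b .
\end{equation}
In particular, Assumption~\ref{a:diss} implies Assumption~\ref{a:subg}.

\begin{definition}[SVGD direction and fixed points]
A \emph{configuration} is a measure $\mu=\frac1n\sum_{i=1}^n\delta_{x_i}$, where the $x_i$ need not be distinct.
Its \emph{SVGD direction} and \emph{residual} are
\[
v_\mu(x)=\int\big(k(y,x)s(y)+\nabla_yk(y,x)\big)\,d\mu(y),\qquad \res(\mu)=\max_i|v_\mu(x_i)|.
\]
We call $\mu$ a \emph{fixed point} if $\res(\mu)=0$.
When $s$ is differentiable, we call a fixed point \emph{stable} if the Jacobian of $(x_i)_i\mapsto(v_\mu(x_i))_i$ there has no eigenvalue with positive real part.
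\end{definition}

This notion of stability is weak, since every other fixed point is linearly unstable for every positive step size.

\begin{definition}[Kernel Stein discrepancy \cite{chwialkowski2016,liu2016ksd,gorham2017}]
With $\cT g=\langle s,g\rangle+\nabla\cdot g$, we set $\KSD(\mu)=\sup_{\|g\|_{\cH^d}\le1}\E_\mu[\cT g]$.
\end{definition}

The reproducing property gives $\E_\mu[\cT g]=\langle g,v_\mu\rangle_{\cH^d}$, so $\KSD(\mu)=\|v_\mu\|_{\cH^d}$.
Taking $g=v_\mu$ shows that
\begin{equation}\label{eq:ksdfix}
\KSD(\mu)^2=\E_\mu[\nabla\cdot v_\mu]\quad\text{at every fixed point.}
\end{equation}

\begin{definition}[Tail radius]
$R_n$ is the smallest $R\ge\sqrt{\log n}$ such that $p(x)\le n^{-3}\min_{B_1}p$ whenever $|x|\ge R$.
We also set $\Lambda_n=R_n^2/\log n\ge1$.
\end{definition}

Under Assumption~\ref{a:lip}, the average of $\log p$ over $x+B_1$ is at least $\log p(x)-L/2$.
Jensen's inequality then gives
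\begin{equation}\label{eq:tail}
p(x)\le C\,P(|X|\ge|x|-1),
\end{equation}
so $R_n$ is finite.
Under Assumption~\ref{a:subg} we get $R_n\le C\sqrt{\log n}$ and $\Lambda_n\le C$.

\section{Wasserstein Error of SVGD Fixed Points}

Our main result says that a configuration with small residual leaves wide gaps in the bulk of the target.

\begin{theorem}[Lower bound for the Gaussian kernel]\label{thm:lower}
Suppose Assumption~\ref{a:lip} holds and $k$ is Gaussian with any bandwidth $h>0$.
Let
\[
N=R_n^2\,(h^{-2}+\Lambda_n^4h^2).
\]
If $\res(\mu)\le N^{-CN}$, and in particular if $\mu$ is a fixed point, then at least half of $B_{1/2}$, by volume, lies at distance more than $c/N$ from every particle.
Consequently,
\[
W_1(\mu,P)\ge c/N\qquad\text{and}\qquad\cD_j(\mu,P)\ge c_j/N^j\quad\text{for all }j\ge1,
\]
where $c_j>0$ depends only on $d$, $P$ and $j$.
\end{theorem}

The theorem makes no reference to initialization or step sizes.
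It therefore also applies to any variant of SVGD with the same fixed points, such as one with momentum or an invertible preconditioner.
Since the constants do not depend on $h$, the bandwidth may depend on $n$ and on the particles.
The following consequences are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Rates]\label{cor:rates}
Suppose Assumption~\ref{a:lip} holds and $k$ is Gaussian.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{a:subg}, every fixed point satisfies
\[
W_1(\mu,P)\ge\frac{c}{(h^2+h^{-2})\log n}.
\]
\item[(b)] Under Assumption~\ref{a:subg}, let $\mu$ be a fixed point for the median heuristic bandwidth $2h^2=\mathrm{med}^2/\log n$ of \cite{liu2016}, where $\mathrm{med}>0$ is the median pairwise distance of the particles. Then $W_1(\mu,P)\ge c/\log^2n$.
\item[(c)] Under Assumption~\ref{a:subg}, fix $h$ and $\delta\in(0,1/2]$. For large $n$, $\res(\mu)\le n^{-C\log(1/\delta)}$ implies $W_1(\mu,P)\ge n^{-\delta}$. Here $C$ may depend on $h$.
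\item[(d)] Fix $h$. If $\E_Pe^{|X|^\alpha}<\infty$ for some $\alpha>0$, then all fixed points satisfy $W_1(\mu,P)\ge(\log n)^{-O(1)}$. If $P$ merely has finite moments of all orders, they satisfy $W_1(\mu,P)\ge n^{-o(1)}$.
\end{enumerate}
\end{corollary}

With a fixed bandwidth and a sub-Gaussian target, a fixed point thus needs $n\ge e^{c/\Delta}$ particles to reach error $\Delta$.
Regarding the question of \cite{shi2023} about worst-case targets, light tails alone force slow convergence.
No multimodality, roughness or ill-conditioning is needed.

We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower} from two lemmas.
The first, proved in Section~\ref{sec:growth}, bounds the growth of the SVGD direction, which for the Gaussian kernel is an entire function.
It does not require $\mu$ to be a fixed point.

\begin{lemma}[Growth of the SVGD direction]\label{lem:growth}
In the setting of Theorem~\ref{thm:lower}, suppose $N\le n$, and let $\mu$ be any configuration with a particle in $B_1$.
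Then there are a coordinate $f$ of $v_\mu$ and a radius $\rho$ with $R_n\le\rho\le CN$ and $\rho\le C(1+h^2\Lambda_n^2)R_n$ such that
\begin{equation}\label{eq:growth}
M_f(\rho)\ge e^{-CN}\qquad\text{and}\qquad M_f(t\rho)\le e^{Ct^2N}\quad\text{for all }t\ge1.
\end{equation}
\end{lemma}

The second, proved in Section~\ref{sec:gaps}, converts a growth bound into gaps.

\begin{lemma}[Gaps in sublevel sets]\label{lem:gaps}
There are $K\ge4$ and $c\in(0,1/2)$, depending only on $d$, with the following property.
Let $f\not\equiv0$ be holomorphic near the closed ball of radius $Kr$ in $\CC^d$ and real at real points.
Suppose $M_f(Kr)\le e^DM_f(r)$ for an integer $D\ge1$.
Then at least half of $B_{r/2}$ lies at distance more than $cr/D$ from the set $\{x\in B_r:|f(x)|\le K^{-D}M_f(r)\}$.
\end{lemma}

The IMQ kernel is analytic only in a strip, and its heavy tails let distant particles interact.
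Appendix~\ref{app:imq} uses a different growth estimate to show that its fixed points also converge more slowly than every power of $n$.

\begin{theorem}[Lower bound for the IMQ kernel]\label{thm:imq}
Suppose Assumptions~\ref{a:lip} and~\ref{a:diss} hold and $k$ is an IMQ kernel.
For all large $n$, every fixed point satisfies $W_1(\mu,P)\ge\exp(-C\sqrt{\log n})$, where $C$ depends on $d$, $P$, $a$ and $\beta$.
\end{theorem}

\section{A Logarithmic Rate and Particle Coalescence}\label{sec:rate}

In this section and in Sections~\ref{sec:upper} and~\ref{sec:atoms}, Assumptions~\ref{a:lip} and~\ref{a:diss} hold, $k$ is Gaussian with a fixed bandwidth $h$, constants may depend on $h$, and $n$ is sufficiently large.

No vanishing upper bound can hold at all fixed points, because placing every particle at a mode of $p$ produces one.
Stability excludes such examples and makes Theorem~\ref{thm:lower} sharp up to the power of the logarithm.

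\begin{theorem}[Logarithmic rate at stable fixed points]\label{thm:upper}
Every stable fixed point satisfies
\begin{equation}\label{eq:mc}
\KSD(\mu)\le\sqrt{d(L+h^{-2})/n}.
\end{equation}
Every fixed point satisfying \eqref{eq:mc} also satisfies
\[
\frac{c}{\log n}\le W_1(\mu,P)\le\frac{C}{\sqrt{\log n}}.
\]
\end{theorem}

Inequality \eqref{eq:mc} is a static form of the divergence computation of Banerjee et al.~\cite{banerjee2025}.
It shows that the KSD does not register the gaps found in Theorem~\ref{thm:lower}.
On the line we can determine the order of the number of distinct particles exactly.

\begin{theorem}[Particle coalescence]\label{thm:atoms}
Let $d=1$.
\begin{enumerate}
\item[(a)] Every fixed point has at most $C\log n$ distinct particles.
\item[(b)] Every fixed point satisfying \eqref{eq:mc} has at least $c\log n$ distinct particles.
\item[(c)] A fixed point satisfying \eqref{eq:mc} exists.
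\end{enumerate}
\end{theorem}

In particular, for large $n$ there is no equilibrium on the line in which repulsion keeps the particles apart.
Part (c) also gives examples in higher dimensions.
Because the Gaussian kernel factors over coordinates, a product of one-dimensional fixed points is a fixed point for the product target.
When $n$ is a $d$th power, product targets therefore have fixed points with error $O(1/\sqrt{\log n})$, and by rotation so do all Gaussian targets.

\section{Loss of Accuracy along SVGD Trajectories}

Suppose $\sum_\ell\epsilon_\ell=\infty$ and the particles of Algorithm~\ref{alg} converge.
Their limit is a fixed point, since a nonzero limiting direction would carry a particle off to infinity.
Theorems~\ref{thm:lower} and~\ref{thm:imq} therefore give a dichotomy for every initialization: either SVGD never converges, or its limit obeys our lower bounds.

We next give a setting in which no convergence hypothesis is needed.
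For $\theta\in(0,1)$, consider the Mehler kernel
\begin{equation}\label{eq:mehler}
k(x,y)=\exp\Big(\frac{2\theta\langle x,y\rangle-\theta^2(|x|^2+|y|^2)}{2(1-\theta^2)}\Big).
\end{equation}
If $p$ is the standard normal density, this is proportional to the Gaussian kernel with $h^2=(1-\theta^2)/\theta$ multiplied by $(p(x)p(y))^{-\theta/(1+\theta)}$.
Kernels weighted by a negative power of $p$ were proposed for SVGD by Duncan et al.~\cite{duncan2023}.
Like the kernel of Chewi et al.~\cite{chewi2020}, this one is diagonal in the eigenbasis of the Langevin generator, which makes the particle dynamics a gradient descent.

\begin{theorem}[Accuracy is lost permanently]\label{thm:dynamics}
Let $P$ be standard normal, let $k$ be the kernel \eqref{eq:mehler}, and fix $A\ge1$.
There are $c,C>0$, depending only on $d,\theta,A$, such that for all initial particles in $B_{A\sqrt{\log n}}$ and all step sizes $\epsilon_\ell\le n^{-C}$,
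\[
\sum_{\ell\ge0}\epsilon_\ell\,\ind{W_1(\mu_\ell,P)<c/\log n}\le n^{C\log\log n}.
\]
If the step size is a positive constant and $d=1$, every limit point of $(\mu_\ell)$ has at most $C\log n$ distinct particles.
\end{theorem}

Independent draws from $P$ meet the initial condition with high probability when $A=2$.
With a constant step size, SVGD then turns their polynomially small error into a logarithmic one and never recovers.
In this setting early stopping, which \cite{shi2023} adopted for the sake of analysis, is necessary.
The proof is in Section~\ref{sec:dynamics}.

\section{Proof of Theorem~\ref{thm:lower}: Lower bound for the Gaussian kernel}\label{sec:lower}

Note that $N\ge2\log n\ge2$.
The claim about gaps is immediate if $B_1$ contains no particle.
It is also immediate if $N>n$, because $n$ balls of radius $c/N$ then have total volume at most $c^d\vol(B_1)$.
In the remaining case, take $f$ and $\rho$ from Lemma~\ref{lem:growth}, and let $r\in[1,\rho]$.

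By Hadamard's three circles theorem, applied on complex lines through the origin, $\log M_f(r)$ is a convex function of $\log r$.
Hence \eqref{eq:growth} gives
\[
\log\frac{M_f(Kr)}{M_f(r)}\le\log\frac{M_f(K\rho)}{M_f(\rho)}\le CN
\qquad\text{and}\qquad
\log\frac{M_f(\rho)}{M_f(r)}\le CN\,\frac{\log(\rho/r)}{\log K}.
\]
Lemma~\ref{lem:gaps} therefore applies with $D=\lceil CN\rceil$, and $K^{-D}M_f(r)\ge(r/2\rho)^{CN}$ for a larger $C$.
Particles outside $B_r$ are at distance at least $r/2$ from $B_{r/2}$.
We conclude that
\begin{equation}\label{eq:gap}
\res(\mu)\le(r/2\rho)^{CN}\ \Longrightarrow\ \text{half of $B_{r/2}$ is farther than $cr/N$ from every particle.}
\end{equation}
This implication used only that $f$ is an entire coordinate of $v_\mu$ satisfying \eqref{eq:growth}.
Taking $r=1$ and using $\rho\le CN$ proves the claim about gaps.

Now let $t=c/N\le1/2$, and let $G$ be the set of points of $B_{1/2}$ farther than $t$ from every particle.
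Fix a smooth probability density $\psi$ supported in $B_1$, and let $g$ be the convolution of the indicator of $G$ with $t^{-d}\psi(\cdot/t)$.
Then $g$ is supported in $B_1$, vanishes at every particle, and has derivatives of order at most $j$ bounded by $C_jt^{-j}$.
Also $\E_Pg\ge\vol(G)\min_{B_1}p\ge c$.
Thus $\cD_j(\mu,P)\ge c_jN^{-j}$, and the case $j=1$ gives the Wasserstein bound.\qed

\section{Proof of Lemma~\ref{lem:growth}: Growth of the SVGD direction}\label{sec:growth}

Write $R=R_n\ge1$ and $\Lambda=\Lambda_n$.
For $\eta>0$ and $z\in\CC^d$, let $\gamma_\eta(z)=\exp(-\sum_jz_j^2/(2\eta^2))$ and
\[
u_\eta(z)=\int\gamma_\eta(z-y)\,d\mu(y),\qquad
v_\eta(z)=\int\gamma_\eta(z-y)s(y)\,d\mu(y)-\nabla u_\eta(z).
\]
Thus $v_\eta$ is the SVGD direction for bandwidth $\eta$, and $v_h=v_\mu$.
For real $x$, let $Y_x$ equal $x_i$ with probability $\gamma_\eta(x-x_i)/(nu_\eta(x))$, and put $U=-\log u_\eta\ge0$.
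Since $\E[1/\gamma_\eta(x-Y_x)]=1/u_\eta(x)$, Jensen's inequality gives the first of the bounds
\begin{equation}\label{eq:jensen}
\E|x-Y_x|\le\eta\sqrt{2U(x)},\qquad U(x_i)\le\log n.
\end{equation}
The second holds because $u_\eta(x_i)\ge1/n$.

We set $\eta=\min(h,c_0/\Lambda)$ and $\rho=A(h/\eta)^2R$, for constants $c_0\in(0,1]$ and $A\ge6$ chosen below.
By the definition of $N$, we have $h^2R^2/\eta^4\le CN$.
Hence each of $\rho$, $\rho^2/h^2$ and $R^2/\eta^2$ is at most $CN$.
Also $R\le\rho\le C(1+h^2\Lambda^2)R$.

\paragraph{Step 1: a lower bound at bandwidth $\eta$.}
We claim that
\begin{equation}\label{eq:narrow}
\max_{B_{3R}}|v_\eta|\ge e^{-11R^2/\eta^2}.
\end{equation}
Let $y_0\in B_1$ be a particle.
On $B_{3R}$ we have $u_\eta\ge n^{-1}e^{-8R^2/\eta^2}\ge e^{-9R^2/\eta^2}$.
If \eqref{eq:narrow} fails, then $|v_\eta|/u_\eta\le e^{-2R^2}\le1/(4R)$ on $B_{3R}$.
Because $v_\eta(x)/u_\eta(x)=\E[s(Y_x)]+\nabla U(x)$, the bound \eqref{eq:jensen} yields
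\begin{equation}\label{eq:ode}
|\nabla U+s|\le L\eta\sqrt{2U}+\frac1{4R}\quad\text{on }B_{3R}.
\end{equation}
On this ball $|s|\le CR$, and $\eta\le1$, so $\sqrt{U+R^2}$ is $C$-Lipschitz there.
Its value at $y_0$ is at most $\sqrt2R$.
Therefore $\sqrt{2U}\le C_1R$ on $B_{3R}$, where $C_1$ depends only on $L$ and $|s(0)|$.
Choose $c_0$ so that $C_1c_0\le1$ and $4LC_1c_0\le1$.

By \eqref{eq:jensen}, every point of $B_{3R}$ is within $\eta C_1R\le R$ of a particle.
Applying this to a point of norm $2R$ gives a particle $y_1$ with $R\le|y_1|\le3R$.
Integrate \eqref{eq:ode} along the segment from $y_0$ to $y_1$, which has length at most $4R$.
Using the definition of $R$ and the inequality $\eta R^2\le c_0\log n$, we obtain
\[
3\log n\le\log\frac{p(y_0)}{p(y_1)}\le U(y_1)-U(y_0)+4LC_1\eta R^2+1\le2\log n+1.
\]
This is false for $n\ge3$, which proves \eqref{eq:narrow}.

\paragraph{Step 2: the upper bound.}
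For real $x,\xi,y$ we have $|\gamma_h(x+i\xi-y)|=e^{|\xi|^2/(2h^2)}\gamma_h(x-y)$ and $|x-y|\gamma_h(x-y)\le h$.
Together with $|s(y)|\le|s(x)|+L|x-y|$, these give, for every configuration,
\begin{equation}\label{eq:upper}
|v_h(x+i\xi)|\le e^{|\xi|^2/(2h^2)}\big(|s(x)|+Lh+h^{-1}+h^{-2}|\xi|\big).
\end{equation}
Since $h^2$, $h^{-2}$, $\rho$ and $\rho^2/h^2$ are at most $CN$, every coordinate of $v_h$ satisfies the upper bound in \eqref{eq:growth}.

\paragraph{Step 3: from bandwidth $\eta$ to bandwidth $h$.}
If $\eta=h$, then \eqref{eq:narrow} already gives the lower bound in \eqref{eq:growth}.
Otherwise let $\tau^2=h^2-\eta^2>0$.
A Gaussian integral shows that $\gamma_\eta(x)=(\eta/h)^d\,\E\gamma_h(x+i\tau Z)$.
Differentiating gives the same identity for the gradients, so
\begin{equation}\label{eq:backward}
v_\eta(x)=(\eta/h)^d\,\E\,v_h(x+i\tau Z).
\end{equation}
Take $x\in B_{3R}\subseteq B_{\rho/2}$.
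The event $|\tau Z|\le\rho/2$ contributes at most $\max_{|z|\le\rho}|v_h(z)|$ to the norm of \eqref{eq:backward}.

For the complementary event, note that the density of $\tau Z$ at $\xi$, multiplied by $(\eta/h)^de^{|\xi|^2/(2h^2)}$, is the density of $\sigma Z$ with $\sigma=\tau h/\eta\le h^2/\eta$.
Also $\rho/(2\sigma)\ge AR/(2\eta)$, $h^{-1}\le\eta^{-1}$, and $h\le\sqrt N\le\sqrt n\le e^{R^2}$.
By \eqref{eq:upper}, this event contributes at most
\[
\E\Big[\Big(CR+Lh+\frac{1+|Z|}{\eta}\Big)\ind{|Z|>AR/(2\eta)}\Big]\le C\exp\Big(\Big(1-\frac{A^2}{16}\Big)\frac{R^2}{\eta^2}\Big),
\]
with $C$ independent of $A$.
For a large enough constant $A$, this is at most $\frac12e^{-11R^2/\eta^2}$.
By \eqref{eq:narrow}, $\max_{|z|\le\rho}|v_h(z)|\ge\frac12e^{-11R^2/\eta^2}$.
Hence some coordinate $f$ of $v_h$ has $M_f(\rho)\ge e^{-CN}$.\qed

\section{Proof of Lemma~\ref{lem:gaps}: Gaps in sublevel sets}\label{sec:gaps}

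We use three classical facts about a nonzero real polynomial $Q$ of degree at most $D$ on $\R^d$.
\begin{enumerate}
\item[(i)] $M_Q(1)\le(1+2\sqrt d)^{dD}\max_{B_1}|Q|$. This follows by applying Bernstein's univariate bound $|q(z)|\le(1+2|z|/w)^D\max_{[-w,w]}|q|$ in each coordinate, with $w=d^{-1/2}$.
\item[(ii)] If $E\subseteq B_1$ has positive volume, then $\max_{B_1}|Q|\le(4d\vol(B_1)/\vol(E))^D\sup_E|Q|$ \cite{brudnyi1973}.
\item[(iii)] The points of $B_1$ within distance $t$ of the zero set of $Q$ have volume at most $C_dDt$, where $C_d$ depends only on $d$ \cite{wongkew1993}.
\end{enumerate}

Rescale so that $r=1$ and $M_f(1)=1$.
Take $K\ge16e$ and set $\varepsilon=(e/K)^D\le1/16$.
Let $Q$ be the Taylor polynomial of $f$ at $0$ of degree $D$.
By Cauchy's estimate on complex lines, the homogeneous part of $f$ of degree $j$ is at most $e^DK^{-j}$ in modulus on the complex unit ball.
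Hence $|f-Q|\le\varepsilon$ there, and $M_Q(1)\ge1/2$.
The set in the lemma is contained in $E=\{x\in B_1:|Q(x)|\le2\varepsilon\}$.

If $\vol(E)>0$, then (i) and (ii) give
\[
\frac12\le(1+2\sqrt d)^{dD}\Big(\frac{4d\vol(B_1)}{\vol(E)}\Big)^D\,2\Big(\frac eK\Big)^D,
\]
so $\vol(E)\le16ed(1+2\sqrt d)^d\vol(B_1)/K$.
Fix $K$ large enough that $\vol(E)\le\vol(B_{1/2})/4$.

Suppose $x\in B_{1/2}\setminus E$ lies within $t$ of $E$.
The segment from $x$ to a nearest point of $E$ meets the zero set of $Q^2-4\varepsilon^2$.
This polynomial has degree at most $2D$, and it is nonzero because $M_Q(1)>2\varepsilon$.
By (iii), such points $x$ have volume at most $2C_dDt$.
For $t=c/D$ with $c$ small, this is at most $\vol(B_{1/2})/4$.\qed

\section{Proof of Theorem~\ref{thm:upper}: Logarithmic rate at stable fixed points}\label{sec:upper}

\paragraph{The KSD bound.}
Particle $i$ contributes $s(x_i)/n$ to its own direction $v_\mu(x_i)$, and it contributes $d/(nh^2)$ to $(\nabla\cdot v_\mu)(x_i)$.
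The trace of the Jacobian of $(x_i)_i\mapsto(v_\mu(x_i))_i$ is therefore
\[
n\E_\mu[\nabla\cdot v_\mu]+\E_\mu[\nabla\cdot s]-d/h^2.
\]
At a stable fixed point this trace is nonpositive.
Now \eqref{eq:ksdfix} and $|\nabla\cdot s|\le dL$ give \eqref{eq:mc}.

\paragraph{Confinement.}
For any configuration, \eqref{eq:jensen} with $\eta=h$ gives
\[
\Big|\frac{v_\mu(x_i)}{u_h(x_i)}-s(x_i)\Big|\le(L+h^{-2})\,\E|x_i-Y_{x_i}|\le(Lh+h^{-1})\sqrt{2\log n}.
\]
By \eqref{eq:diss}, there is a radius $R=C\sqrt{\log n}$ such that
\begin{equation}\label{eq:inward}
|x_i|\ge R\ \Longrightarrow\ \langle v_\mu(x_i),x_i\rangle<0.
\end{equation}
In particular, every fixed point is supported in $B_R$.

\paragraph{The Wasserstein bounds.}
The lower bound is Corollary~\ref{cor:rates}(a).
For the upper bound, let $f$ be $1$-Lipschitz with $\E_Pf=0$.
Under Assumptions~\ref{a:lip} and~\ref{a:diss}, the Stein equation $\cT g=f$ has a continuously differentiable solution with $\sup|g|\le C$, where $C$ does not depend on $f$.
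This is \cite[Thm.~5]{gorham2019} combined with the exponential $W_1$ contraction of the Langevin diffusion proved in \cite{eberle2016}.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $B_{R+1}$ and to $0$ outside $B_{R+2}$, with $|\nabla\chi|\le C$.
Put $G=\chi g$ and $F=\cT G=\chi f+\langle g,\nabla\chi\rangle$.
Then $F=f$ on $B_{R+1}$ and $|F|\le CR$ everywhere.
Fix a real Schwartz function $\psi$ with integral $1$ and Fourier transform supported in $B_1$.
Set $t=h/\sqrt{\log n}$, $\psi_t=t^{-d}\psi(\cdot/t)$ and $g_t=G*\psi_t$.
Then
\[
\cT g_t(x)=(F*\psi_t)(x)+\int\psi_t(x-y)\langle s(x)-s(y),G(y)\rangle\,dy.
\]
The integral is at most $Ct$ in absolute value.
For $x\in B_R$,
\[
|(F*\psi_t)(x)-f(x)|\le Ct+CR\int_{|y|>1}|\psi_t|\le Ct+CRt^2\le Ct.
\]
The spectral density of $k$ is proportional to $e^{-h^2|\omega|^2/2}$, and the Fourier transform of $g_t$ is supported in $B_{1/t}$.
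Hence $\|g_t\|_{\cH^d}^2\le Ce^{h^2/(2t^2)}\|G\|_{L^2}^2\le Cn^{1/2}R^d$.
For a fixed point satisfying \eqref{eq:mc}, we conclude that
\[
|\E_\mu f|\le Ct+\KSD(\mu)\|g_t\|_{\cH^d}\le Ct+Cn^{-1/4}R^{d/2}\le C/\sqrt{\log n}.
\]
Taking the supremum over $f$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:atoms}: Particle coalescence}\label{sec:atoms}

Let $R=C\sqrt{\log n}$ be the radius in \eqref{eq:inward}, and let $J$ be the number of distinct particles.

\paragraph{Part (a).}
A fixed point is supported in $[-R,R]$.
Choose $z_0=CR\ge R$ so large that $s(y)+(z_0-y)/h^2\ge1$ for all $|y|\le R$.
Then $v_\mu(z_0)\ge u_h(z_0)\ge e^{-CR^2}$.
By \eqref{eq:upper}, $|v_\mu(z)|\le e^{CR^2}$ on the disc $|z-z_0|\le4z_0$.
Jensen's formula shows that $v_\mu$ has at most $CR^2$ zeros in the disc $|z-z_0|\le2z_0$.
Every particle is such a zero, so $J\le C\log n$.

\paragraph{Part (b).}
Let $w(x)=e^{-x^2/(2h^2)}$ and $d\nu=w\,d\mu$.
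Let $\pi_0,\dots,\pi_J$ be the monic orthogonal polynomials of $\nu$, where $\pi_J$ vanishes on the support of $\nu$, and put $\alpha_j=\int\pi_j^2\,d\nu$.
All their zeros lie in $[-R,R]$.
We have $\alpha_J=0$, while $\alpha_0=\E_\mu w\ge c$ by Theorem~\ref{thm:upper}.

The functions $wx^j/(h^j\sqrt{j!})$ are orthonormal in $\cH$.
Expanding a monic polynomial $q$ of degree $M$ with zeros in $[-R,R]$ therefore gives $\|wq\|_\cH\le(R+h\sqrt M)^M$.
Choose $S=C\sqrt{\log n}\ge\sqrt{\log n}$ so that $S\ge R+h\sqrt{2\log n}$ and $|s(x)-x/h^2|\le S$ on $[-R,R]$.

Let $1\le j\le\min(J,\log n)$ and $q=\pi_j\pi_{j-1}$.
Then $\cT(wq)=(q'+(s-x/h^2)q)w$, and orthogonality gives $\int q'\,d\nu=j\alpha_{j-1}$.
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:op}
j\alpha_{j-1}\le S\sqrt{\alpha_j\alpha_{j-1}}+S^{2j}\KSD(\mu).
\end{equation}
Choose a constant $\kappa\in(0,1)$ so small that $(2eS^2/j)^{2j}\le n^{1/4}$ for $1\le j\le\kappa\log n$.
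This is possible because the left side increases with $j$ in this range and is at most $n^{2\kappa\log(C/\kappa)}$.

We show by induction that $\alpha_j\ge\alpha_0(j!)^2/(2S)^{2j}$ for $j\le\min(J,\kappa\log n)$.
The case $j=0$ is trivial.
If the bound holds for $j-1$, then $j\alpha_{j-1}\ge\alpha_0(j!)^2/(2S)^{2j}$, because $j\le4S^2$.
Using \eqref{eq:mc}, we get
\[
\frac{S^{2j}\KSD(\mu)}{j\alpha_{j-1}}\le\frac{\KSD(\mu)}{\alpha_0}\Big(\frac{2eS^2}{j}\Big)^{2j}\le Cn^{-1/4}\le\frac12.
\]
So \eqref{eq:op} gives $\alpha_j\ge(j/2S)^2\alpha_{j-1}$, which completes the induction.
Since $\alpha_J=0$, we must have $J>\kappa\log n$.

\paragraph{Part (c).}
For $0<\delta\le1/n$, consider the nonempty compact polytope
\[
\Omega_\delta=\{x\in\R^n:x_1\ge-R-1,\ x_n\le R+1,\ x_{i+1}-x_i\ge\delta\text{ for }1\le i<n\}.
\]
Apply Brouwer's theorem to the map that sends $x$ to the Euclidean projection of $(x_i+v_\mu(x_i))_i$ onto $\Omega_\delta$.
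This gives a point at which $(v_\mu(x_i))_i$ lies in the normal cone of $\Omega_\delta$.
That is,
\[
v_\mu(x_i)=\lambda_i-\lambda_{i-1}\quad\text{with }\lambda_0,\dots,\lambda_n\ge0.
\]
Here $\lambda_0$ and $\lambda_n$ belong to the two end constraints, $\lambda_i$ belongs to the constraint on $x_{i+1}-x_i$, and a multiplier is positive only if its constraint is tight.

Suppose $\lambda_n>0$, and let $i\ge1$ be the smallest index with $\lambda_i,\dots,\lambda_n>0$.
Then $x_i,\dots,x_n\ge R$ and $\lambda_{i-1}=0$.
Hence $\sum_{j\ge i}v_\mu(x_j)=\lambda_n>0$, contradicting \eqref{eq:inward}.
So $\lambda_n=0$, and likewise $\lambda_0=0$.

The indices now split into blocks $\{i,\dots,j\}$ with $\lambda_{i-1}=\lambda_j=0$ and $\lambda_i,\dots,\lambda_{j-1}>0$.
Each block spans an interval of length at most $n\delta$.
If $i=j$, then $v_\mu(x_i)=0$.
If $i<j$, then $v_\mu(x_i)>0>v_\mu(x_j)$, so $[x_i,x_j]$ contains a zero of $v_\mu$ and a point where $v_\mu'<0$.

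Let $\delta\to0$ along a sequence on which the blocks do not change and the particles converge.
Then $v_\mu$ and $v_\mu'$ converge locally uniformly.
Each limiting particle is a limit of zeros, so the limit, again denoted by $\mu$, is a fixed point.
If two consecutive particles merge at a location $x$, then $v_\mu'(x)\le0$.
Indeed, either one of them belongs to a block of size at least two, or both are zeros before the limit and Rolle's theorem applies.

Only locations holding a single particle can therefore contribute positively to \eqref{eq:ksdfix}.
Since $\sup|v_\mu'|\le\|v_\mu\|_\cH/h$, we obtain $\KSD(\mu)^2\le J\KSD(\mu)/(nh)$.
By part (a), $\KSD(\mu)\le C(\log n)/n$, which implies \eqref{eq:mc} for large $n$.\qed

\section{Proof of Theorem~\ref{thm:dynamics}: Accuracy is lost permanently}\label{sec:dynamics}

For the kernel \eqref{eq:mehler} and $s(y)=-y$, direct differentiation gives
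\begin{equation}\label{eq:grad}
k(y,x)s(y)+\nabla_yk(y,x)=\frac{\theta x-y}{1-\theta^2}\,k(y,x)=-\frac1\theta\nabla_xk(y,x).
\end{equation}
Thus $v_\mu(x_i)=-\frac n{2\theta}\nabla_{x_i}\mathcal E$ for the energy $\mathcal E=n^{-2}\sum_{i,j}k(x_i,x_j)$.
Since $k(x,x)=e^{\theta|x|^2/(1+\theta)}$, the initial energy is at most $n^{A^2}$.
Since $k>0$, any configuration with $\mathcal E\le n^{A^2}$ has $k(x_i,x_i)\le n^{A^2+2}$ for every $i$.
It is therefore supported in $B_R$ for some $R=C\sqrt{\log n}\ge2$.

On configurations in $B_{R+1}$, the residual and the Hessian of $\mathcal E$ are bounded by $n^C$.
If the step sizes are at most a sufficiently large negative power of $n$, a step from a configuration in $B_R$ moves each particle by at most $1$.
Taylor's theorem then shows that it lowers $\mathcal E$ by at least $(\theta\epsilon_\ell/n)\sum_i|v_{\mu_\ell}(x_i)|^2$.
By induction all iterates stay in $B_R$, and
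\begin{equation}\label{eq:sum}
\sum_\ell\epsilon_\ell\res(\mu_\ell)^2\le n^{A^2+1}/\theta.
\end{equation}

Let $\mu$ be supported in $B_R$, let $f$ be the first coordinate of $v_\mu$, and put $\rho=(R+1)/\theta$.
By \eqref{eq:grad}, $f$ is entire, $f(\rho e_1)\ge e^{-CR^2}$, and $M_f(t\rho)\le e^{Ct^2R^2}$ for $t\ge1$.
So \eqref{eq:growth} holds with $N=R^2$.
By \eqref{eq:gap} with $r=1$, the inequality $W_1(\mu,P)<c/\log n$ forces $\res(\mu)\ge n^{-C\log\log n}$.
Combining this with \eqref{eq:sum} proves the first claim.

For a constant step size, \eqref{eq:sum} shows that every limit point is a fixed point in $B_R$.
When $d=1$, Jensen's formula centered at $\rho$ bounds its number of distinct particles by $CR^2$, as in the proof of Theorem~\ref{thm:atoms}(a).\qed

\section{Conclusions and Limitations}

We have shown that the fixed points of Gaussian-kernel SVGD approach a sub-Gaussian target no faster than $1/\log n$ in Wasserstein distance.
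For distantly dissipative targets, stable fixed points do attain a logarithmic rate, and on the line they have $\Theta(\log n)$ distinct particles.
These same configurations have KSD of at most the Monte Carlo order.
With this kernel, polynomial Wasserstein accuracy requires either a polynomially extreme bandwidth or an output that is not a fixed point.

Several questions remain open.
First, there is a gap between $1/\log n$ and $1/\sqrt{\log n}$, and we expect the latter to be the true rate at stable fixed points.
Second, for the unweighted Gaussian and IMQ kernels we do not prove that SVGD converges or that a stable fixed point exists.
Our bounds for these kernels concern fixed points and, in the Gaussian case, approximate fixed points.
They do not exclude a trajectory that stays accurate by moving forever.
Third, our constants are not optimized and depend on the dimension, so we do not identify the particle count at which the effect becomes visible in practice.
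Finally, the proofs rely on analyticity and say nothing against kernels of finite smoothness, such as those for which \cite{banerjee2025} obtain polynomial Wasserstein rates.

\begin{thebibliography}{99}\small
\bibitem{ba2022} J.~Ba, M.~A. Erdogdu, M.~Ghassemi, S.~Sun, T.~Suzuki, D.~Wu, and T.~Zhang. Understanding the variance collapse of SVGD in high dimensions. \emph{ICLR}, 2022.
\bibitem{bala2026} K.~Balasubramanian, S.~Banerjee, and A.~Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.
\bibitem{banerjee2025} S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. \emph{ICLR}, 2025. arXiv:2409.08469.
\bibitem{brudnyi1973} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izvestiya}, 7, 1973.
\bibitem{chen2025} Z.~Chen, T.~Karvonen, H.~Kanagawa, F.-X. Briol, and C.~J. Oates. Stationary MMD points. arXiv:2505.20754.
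\bibitem{chewi2020} S.~Chewi, T.~Le~Gouic, C.~Lu, T.~Maunu, and P.~Rigollet. SVGD as a kernelized Wasserstein gradient flow of the chi-squared divergence. \emph{NeurIPS}, 2020.
\bibitem{chwialkowski2016} K.~Chwialkowski, H.~Strathmann, and A.~Gretton. A kernel test of goodness of fit. \emph{ICML}, 2016.
\bibitem{donnelly1988} H.~Donnelly and C.~Fefferman. Nodal sets of eigenfunctions on Riemannian manifolds. \emph{Invent. Math.}, 93, 1988.
\bibitem{duncan2023} A.~Duncan, N.~N\"usken, and L.~Szpruch. On the geometry of Stein variational gradient descent. \emph{JMLR}, 24, 2023.
\bibitem{dytso2020} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{eberle2016} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166, 2016.
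\bibitem{fellner2010} K.~Fellner and G.~Raoul. Stable stationary states of non-local interaction equations. \emph{Math. Models Methods Appl. Sci.}, 20, 2010.
\bibitem{gorham2019} J.~Gorham, A.~B. Duncan, S.~J. Vollmer, and L.~Mackey. Measuring sample quality with diffusions. \emph{Ann. Appl. Probab.}, 29, 2019.
\bibitem{gorham2017} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.
\bibitem{korba2020} A.~Korba, A.~Salim, M.~Arbel, G.~Luise, and A.~Gretton. A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}, 2020.
\bibitem{lei2020} J.~Lei. Convergence and concentration of empirical measures under Wasserstein distance in unbounded functional spaces. \emph{Bernoulli}, 26, 2020.
\bibitem{liu2017} Q.~Liu. Stein variational gradient descent as gradient flow. \emph{NeurIPS}, 2017.
\bibitem{liu2016ksd} Q.~Liu, J.~Lee, and M.~Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. \emph{ICML}, 2016.
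\bibitem{liu2016} Q.~Liu and D.~Wang. Stein variational gradient descent: A general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem{liu2018} Q.~Liu and D.~Wang. Stein variational gradient descent as moment matching. \emph{NeurIPS}, 2018.
\bibitem{liu2026} Z.~Liu, S.~Ghosh, Y.~Lu, and T.~Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.
\bibitem{polyanskiy2020} Y.~Polyanskiy and Y.~Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.
\bibitem{salim2022} A.~Salim, L.~Sun, and P.~Richt\'arik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. \emph{ICML}, 2022.
\bibitem{shi2023} J.~Shi and L.~Mackey. A finite-particle convergence rate for Stein variational gradient descent. \emph{NeurIPS}, 2023. arXiv:2211.09721.
\bibitem{wongkew1993} R.~Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159, 1993.
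\bibitem{xu2022} L.~Xu, A.~Korba, and D.~Slep\v{c}ev. Accurate quantization of measures via interacting particle-based optimization. \emph{ICML}, 2022.
\bibitem{zhuo2018} J.~Zhuo, C.~Liu, J.~Shi, J.~Zhu, N.~Chen, and B.~Zhang. Message passing Stein variational gradient descent. \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:rates}: Rates}\label{app:cor}

\paragraph{Parts (a) and (d).}
By \eqref{eq:tail} and Markov's inequality, the three tail conditions give $R_n\le C\sqrt{\log n}$, $R_n\le(\log n)^{O(1)}$ and $R_n\le n^{o(1)}$, respectively.
Substitute these bounds into Theorem~\ref{thm:lower}.

\paragraph{Part (b).}
Let $X,X'$ be independent draws from $P$.
Choose $w\in(0,1/2)$ so that $|X-X'|\in[2w,1/w]$ with probability at least $7/8$.
If $W_1(\mu,P)>w/16$, there is nothing to prove.
Otherwise, take two independent optimal couplings of $\mu$ and $P$.
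By Markov's inequality, the two resulting pair distances differ by more than $w$ with probability at most $2W_1(\mu,P)/w\le1/8$.
So at least $3/4$ of the $n^2$ ordered pairs of particles have distance in $[w,2/w]$, and hence $\mathrm{med}\in[w,2/w]$.
Then $h^2+h^{-2}\le C\log n$, and part (a) applies.

\paragraph{Part (c).}
For large $n$ we have $N\le C\log n\le n$.
If $B_1$ contains no particle, then $W_1(\mu,P)\ge c$.
Otherwise Lemma~\ref{lem:growth} applies with $\sqrt{\log n}\le\rho\le C\sqrt{\log n}$.
Use \eqref{eq:gap} with $r^2=\delta\log n/(2L+2)$, so that $1\le r\le\rho$ for large $n$.
Its threshold satisfies $(r/2\rho)^{CN}\ge n^{-C\log(1/\delta)}$.
On $B_r$, Assumption~\ref{a:lip} gives $p\ge ce^{-(L+1)r^2}=cn^{-\delta/2}$.
Testing with the distance to the nearest particle yields $W_1(\mu,P)\ge cn^{-\delta/2}/\log n\ge n^{-\delta}$ for large $n$.\qed

\section{Proof of Theorem~\ref{thm:imq}: Lower bound for the IMQ kernel}\label{app:imq}

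Constants may now depend on $a$ and $\beta$.
Write $S=\KSD(\mu)$, and let $\varphi$ be the standard normal density.
From the representation
\begin{equation}\label{eq:mixture}
k(x,y)=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-a^2t}e^{-t|x-y|^2}\,dt,
\end{equation}
the spectral density $\kappa$ of $k$ is proportional to $\int_0^\infty t^{\beta-1-d/2}e^{-a^2t-|\omega|^2/(4t)}\,dt$.
Restricting to $t\in[|\omega|^2,2|\omega|^2]$ when $|\omega|\le1$, and to $t\in[1,2]$ otherwise, gives $1/\kappa(\omega)\le C|\omega|^{d-2\beta}e^{|\omega|^2/2}$.
Therefore
\begin{equation}\label{eq:imqnorm}
\|g\|_{\cH^d}^2\le C\int|\hat g(\omega)|^2\,|\omega|^{d-2\beta}e^{|\omega|^2/2}\,d\omega .
\end{equation}
The weight is locally integrable because $\beta<1\le d$.

\paragraph{Step 1: the KSD controls the tails.}
This step is a quantitative form of the tightness argument of Gorham and Mackey \cite{gorham2017}.
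Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[3/4,5/2]$, and supported in $[1/2,3]$.
Let $g_r$ be the convolution of $y\mapsto\chi(|y|/r)\,y/r$ with $\varphi$.
By \eqref{eq:imqnorm} and scaling, $\|g_r\|_{\cH^d}\le Cr^\beta$.
Moreover,
\[
\cT g_r(x)=\int\varphi(x-y)\,\chi(|y|/r)\,\langle y/r,\ s(x)-(x-y)\rangle\,dy.
\]
Suppose $r$ exceeds a sufficiently large constant.
For $r/2\le|y|\le3r$, \eqref{eq:diss} and the Lipschitz property bound the inner product by $-mr/8+3(L+1)|x-y|$.
Hence
\begin{align*}
\cT g_r(x)&\le-\frac{mr}{16}\,\E\chi\Big(\frac{|x+Z|}r\Big)+\E\Big(3(L+1)|Z|-\frac{mr}{16}\Big)_+\\
&\le-\frac{mr}{32}\,\ind{r\le|x|\le2r}+Ce^{-cr^2}.
\end{align*}
Integrate against $\mu$, use $\E_\mu[\cT g_r]\ge-CSr^\beta$, and sum the resulting mass bounds over the radii $r,2r,4r,\dots$.
Since $\beta<1$, this gives
\begin{equation}\label{eq:imqtail}
\mu(|x|\ge r)\le Cr^{\beta-1}S+Ce^{-cr^2}.
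\end{equation}

\paragraph{Step 2: $S\ge n^{-C}$.}
Choose $r_1=C\sqrt{\log n}\ge1$ so that the last term of \eqref{eq:imqtail} at $r=r_1$ is at most $1/(2n)$.
If some particle lies outside $B_{r_1}$, then \eqref{eq:imqtail} gives $S\ge c/n$.
Otherwise let $z=(L+|s(0)|+2)r_1e_1$ and $g=\varphi(\cdot-z)e_1$.
Then $\|g\|_{\cH^d}\le C$ by \eqref{eq:imqnorm}.
On $B_{r_1}$,
\[
\cT g(y)=\varphi(y-z)\,\langle s(y)+z-y,e_1\rangle\ge\varphi(y-z)\ge n^{-C}.
\]
So $S\ge n^{-C}$ in both cases.

\paragraph{Step 3: the direction is not small on a ball of radius $C\sqrt{\log n}$.}
Let $\mu$ be a fixed point.
Since $\sup|\nabla\cdot v_\mu|\le CS$, equations \eqref{eq:ksdfix} and \eqref{eq:imqtail} give
\[
S^2\le\max_{B_r}|\nabla\cdot v_\mu|+Cr^{\beta-1}S^2+CSe^{-cr^2}.
\]
Take $r$ to be a large constant multiple of $\sqrt{\log n}$.
By Step 2, the last two terms sum to at most $S^2/2$.
Thus $|\partial_jf(x_0)|\ge S^2/(2d)$ for some $x_0\in B_r$ and some $j$, where $f$ is the $j$th coordinate of $v_\mu$.

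\paragraph{Step 4: propagation to the origin.}
By its Fourier representation, $f$ extends holomorphically to the tube $|\operatorname{Im}z|<a/2$.
The Cauchy--Schwarz inequality and \eqref{eq:mixture} give
\[
|f(x+i\xi)|^2\le S^2\int e^{-2\langle\xi,\omega\rangle}\kappa(\omega)\,d\omega=S^2(a^2-4|\xi|^2)^{-\beta}.
\]
For a suitable $C$, the function $F=f/(CS)$ is therefore bounded by $1$ on $|\operatorname{Im}z|\le a/4$.

Let $\delta=a/(4K)$, with $K\ge4$ from Lemma~\ref{lem:gaps}.
For real $x$, let $M_x$ be the maximum of $|F|$ on the complex ball of radius $\delta$ about $x$.
By Cauchy's estimate and Steps 2 and 3, $M_{x_0}\ge cS\ge n^{-C}$.
The three circles theorem with radii $\delta$, $2\delta$ and $4\delta$ shows that $M_x\ge M_{x'}^2$ whenever $|x-x'|\le\delta$.
Moving from $x_0$ to $0$ in $\lceil r/\delta\rceil$ steps, we find that $M_0\ge e^{-D}$ for an integer
\[
D\le C\,2^{r/\delta}\log n\le\exp(C\sqrt{\log n}).
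\]
Since $M_F(K\delta)\le1\le e^DM_F(\delta)$, Lemma~\ref{lem:gaps} applies at radius $\delta$.
All particles are zeros of $F$, so half of $B_{\delta/2}$ is farther than $c\delta/D$ from every particle.
Testing with the distance to the nearest particle gives $W_1(\mu,P)\ge c/D\ge\exp(-C\sqrt{\log n})$.\qed

\end{document}
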